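\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\fair}{\textsc{Fair-NET}}
\newcommand{\rfair}{\textsc{Ring Fair-NET}}
\newcommand{\Ring}{\mathsf{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tw}{\mathsf{tw}}

\begin{document}

\title{A Parity Dichotomy for Fair Competitions on a Ring\\ with Polynomially Bounded Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textsc{Fair Non-Eliminating Tournament} (\fair) problem, contestants with given rankings must be placed on the vertices of a graph so that all neighborhoods have the same total ranking. Gupta and Zehavi motivated their study of this problem with the \emph{ring}: $n$ grounds lie on a circle, and every contestant meets the $p$ nearest contestants on either side. Their results leave the complexity of this case undetermined.

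We show that it depends on the parity of $p$, where $p$ is part of the input. For even $p$, the problem is \textsf{NP}-complete already for polynomially bounded rankings, and the Exponential Time Hypothesis (ETH) excludes time $2^{\OO(n^{1-\varepsilon})}$ for every $\varepsilon>0$. For odd $p$ and rankings at most $D$, it is solvable in time $2^{\OO(\log^2 n\log D+\log n\log^3 D)}$, which is quasi-polynomial for polynomially bounded rankings. The exponent in $\log^2 n$ is optimal: ETH excludes time $2^{\OO(\log^2 n/(\log\log n)^4)}$ even when $D\le 2^{(\log\log n)^2}$. Using disjoint unions of rings, we also prove that \fair\ is \textsf{W[1]}-hard parameterized by treewidth plus maximum degree plus the number of distinct rankings, answering a question of Gupta and Zehavi.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a league whose $n$ grounds are arranged around a circle. To limit travel, each contestant plays only those who occupy the $p$ nearest grounds to the left and the $p$ nearest grounds to the right. The organizer knows the multiset $S$ of initial rankings and chooses who occupies which ground. The schedule is \emph{fair} if the rankings of the $2p$ opponents add up to the same number for everybody. How hard is it to decide whether a fair schedule exists?

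This is the opening example of Gupta and Zehavi~\cite{GZ}. They replace the circle by an arbitrary infrastructure graph $G$, call $G$ \emph{$S$-fair} if a fair assignment exists, and study the resulting problem, \fair. Their hardness proofs use other infrastructures, and their parameterized algorithms do not give polynomial time on rings whose degree grows. They characterize the fair multisets for $p=1$, when the ring is a cycle.

A ring is described by two integers, so a reduction cannot place gadgets in the graph. Any hardness has to come from the additive structure of the rankings. We show that two very different structures arise. For odd $p$, a fair schedule splits the rankings into translates of one unknown multiset. For even $p$, it splits them into translates of an unknown multiset \emph{and of its mirror image}. Under ETH, the second task takes almost exponential time, while for sufficiently small rankings the first takes time $2^{(\log n)^{2+o(1)}}$.

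\subsection{Our Contribution and Methods}

We write \rfair\ for \fair\ on rings, and $D\ge2$ for an upper bound on the rankings. Table~\ref{tab:results} lists our results. Its first three rows cover all rings.

\begin{table}[t]
\caption{Our results. Lower bounds on running times assume ETH. The symbols $\tw$, $\Delta$ and $\alpha$ stand for treewidth, maximum degree and the number of distinct rankings.}
\label{tab:results}
\centering
\begin{tabular}{l p{10cm}}\toprule
\textit{Infrastructure} & \textit{Complexity}\\ \midrule
$n/\gcd(n,p+1)$ odd & Polynomial time [Lemma~\ref{lem:structure}]\\ \midrule
$p$ and $n$ even & \textsf{NP}-complete, and not in time $2^{\OO(n^{1-\varepsilon})}$, even for $D\le n^{15}$ [Theorem~\ref{the:even}]\\ \midrule
$p$ odd & Time $2^{\OO(\log^2 n\log D+\log n\log^3 D)}$ [Theorem~\ref{the:algorithm}]\newline
Not in time $2^{\OO(\log^2 n/(\log\log n)^4)}$, even for $D\le2^{(\log\log n)^2}$ [Theorem~\ref{the:odd}]\\ \midrule
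Unions of rings, $p=2$ & \textsf{W[1]}-hard for $\tw+\Delta+\alpha$ [Theorem~\ref{the:w1}]\\ \bottomrule
\end{tabular}
\end{table}

For even $p$, the lower bound says that trying all $n!$ assignments is optimal up to a factor $n^{o(1)}$ in the exponent. For odd $p$ and rankings given in unary, ETH implies that the problem is neither in \textsf{P} nor \textsf{NP}-hard. Our two bounds for odd $p$ agree up to powers of $\log\log n$ in the exponent when $D\le 2^{(\log\log n)^2}$. For $D=n^{\OO(1)}$ the upper bound is $2^{\OO(\log^4 n)}$. We do not determine the complexity for odd $p$ and exponentially large rankings.

The most demanding result is the lower bound for odd $p$. It has to encode a formula of size $K$ by only $2^{K^{1/2+o(1)}}$ contestants. We represent a truth assignment by a way of sharing cyclotomic factors between two polynomials. A random encoding of the assignment makes the arguments of these factors cancel down to about $\sqrt K$ throughout the unit disc. We then give one explicit multiplier that makes all products with such a small argument have positive coefficients (Lemma~\ref{lem:positive}).

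The algorithm rests on a converse phenomenon. On the unit circle, the logarithm of the modulus of every admissible factor lies in a known band of average width $\OO(\log n)$. A perceptron argument therefore describes the cyclotomic part of the factor by $\OO(\log^2 n)$ frequencies.

\subsection{Related Work}

Fair assignments of $S=\{1,\ldots,n\}$ are known as distance magic labelings~\cite{MRS}; general multisets were considered by O'Neal and Slater~\cite{OS}. Distance magic labelings of rings, that is, of powers of cycles, were studied by Cichacz~\cite{Cic}. Characters are a standard tool for circulant graphs in this setting~\cite{MS}, and Lemma~\ref{lem:structure} is an elementary computation of that kind. Wessel and Spieksma~\cite{WS} study the variant in which the organizer also chooses the graph. They solve it for two opponents per team and prove it \textsf{NP}-complete for three.

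Writing a multiset as a sum of two multisets amounts to factoring a polynomial in $\NN[x]$. The complexity of this task was raised in~\cite{Mar,DFM}. Its analogues for sets, where multiplicities are ignored, and for probability distributions are \textsf{NP}-hard~\cite{KR,BC}. The idea of factoring over $\ZZ$ and bounding the number of factors through the Mahler measure comes from work on the turnpike problem~\cite{LW,SSL}. There the cyclotomic factors involve no choice, whereas here they carry all of the hardness. Our treatment of them uses the convergence proof of the perceptron~\cite{Nov}. Reductions of size about $2^{\sqrt K}$ have given tight quasi-polynomial bounds elsewhere, for instance for approximating the best Nash equilibrium~\cite{BKW}, by different constructions.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Multisets and Polynomials.} We let $\NN=\{0,1,\ldots\}$ and $[t]=\{1,\ldots,t\}$; $\log$ is the binary logarithm. For multisets $X$ and $Y$, the union $X\uplus Y$ adds multiplicities, $X+Y$ consists of all $|X||Y|$ sums, and $X-Y$ of all differences. We write $t\cdot X$ for the union of $t$ copies of $X$. A multiset $Y$ is \emph{symmetric} if $-Y$ is a translate of $Y$. The \emph{generating function} of a multiset $X$ of integers is $\sum_{j\in X}x^j$, so sums of multisets correspond to products.

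For a polynomial or power series $U$, the coefficient of $x^j$ is $U_j$. We write $U\ge0$ if no coefficient is negative, and $\|U\|_1=\sum_j|U_j|$. A polynomial is \emph{palindromic} if $x^{\deg U}U(1/x)=U(x)$. The cyclotomic polynomial $\Phi_m$ is palindromic with $\Phi_m(0)=1$ for $m\ge2$. If $m$ has two distinct prime divisors, then $\Phi_m(1)=1$. For a nonzero polynomial $U$ and $t\in\NN$, put
\[
I_t(U)=\frac1{2\pi}\int_0^{2\pi}\ln|U(e^{i\theta})|\cos(t\theta)\,d\theta .
\]
Then $I_t(UV)=I_t(U)+I_t(V)$. The number $I_0(U)$ is the logarithmic Mahler measure, and it is nonnegative for $U\in\ZZ[x]$.

\begin{fact}[\cite{LLL,Pan}]\label{fact:factor}
Given the list of coefficients of an integer polynomial and a precision $b$ in unary, one can factor the polynomial over $\mathbb Q$, and approximate all its complex roots within $2^{-b}$, in polynomial time.
\end{fact}

\begin{fact}[\cite{Dob}]\label{fact:dob}
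There is a constant $c_0>0$ such that, for $D\ge2$, every irreducible $u\in\ZZ[x]$ of degree at most $D$, other than $\pm x$ and $\pm\Phi_m$, satisfies $I_0(u)\ge c_0/\log^3D$.
\end{fact}

This includes constant primes and non-monic polynomials, since a leading coefficient other than $\pm1$ gives $I_0(u)\ge\ln2$.

\begin{fact}[Carath\'eodory, Fej\'er]\label{fact:fejer}
Let $V$ be analytic in the open unit disc, with real coefficients, $V(0)=1$ and $\operatorname{Re}V\ge0$. Then $|V_j|\le2$ for all $j$, and $V/(1-x)^2\ge0$.
\end{fact}

For the second statement, note that the $t$-th coefficient is $\sum_{j\le t}(t+1-j)V_j$. This is $t+1$ times a limit of Fej\'er means of the nonnegative functions $\operatorname{Re}V(re^{i\theta})$ as $r\to1$.

\paragraph{Exponential Time Hypothesis.} By the sparsification lemma~\cite{IPZ}, ETH implies that \textsc{3-SAT} has no $2^{o(K)}$-time algorithm, where $K$ is the total number of variables and clauses. The linear reduction of Tovey~\cite{Tov} extends this, and \textsf{NP}-hardness, to formulas in which every clause has two or three literals on distinct variables and every variable occurs at most three times. In our reductions we assume that $K$ is sufficiently large.

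\paragraph{Fair Competitions on a Ring.} A graph $G$ is \emph{$S$-fair} if the elements of $S$ can be assigned bijectively to its vertices so that the sum over the neighbors of a vertex is the same for all vertices. For $p\ge1$ and $n\ge2p+1$, the \emph{ring} $\Ring(n,p)$ has vertex set $\ZZ_n$, and $i$ is adjacent to $i\pm1,\ldots,i\pm p$.

\begin{definition}[{\bf Ring Fair-NET}]
The input is a multiset $S$ of $n$ positive integers, listed one by one, and an integer $p$ with $1\le p<n/2$. The task is to decide whether $\Ring(n,p)$ is $S$-fair.
\end{definition}

\begin{lemma}\label{lem:structure}
Let $a=\gcd(n,p)$ and $c=\gcd(n,p+1)$. Then $\Ring(n,p)$ is $S$-fair if and only if $S$ has the following form, for some multisets of real numbers.
\begin{enumerate}[(i)]
\item If $n/c$ is odd: $S=\frac na\cdot X$ with $|X|=a$.
\item If $n/c$ is even and $p$ is odd: $S=\frac n{2ac}\cdot(X+Y)$ with $|X|=a$, $|Y|=2c$ and $Y$ symmetric.
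\item If $n/c$ and $p$ are even, or equivalently if $n$ and $p$ are even: $S=\frac n{ac}\cdot\big((X_0+W)\uplus(X_1-W)\big)$ with $|X_0|=|X_1|=a/2$ and $|W|=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\zeta^n=1$, the function $i\mapsto\zeta^i$ is an eigenvector of the adjacency matrix with eigenvalue
\[
\sum_{j=1}^p(\zeta^j+\zeta^{-j})=\zeta^{-p}(1+\zeta^{p+1})(1+\zeta+\cdots+\zeta^{p-1}).
\]
Hence the functions with constant neighborhood sums are spanned by the eigenvectors with $\zeta^a=1$ or $\zeta^{p+1}=-1$. The map $\zeta\mapsto\zeta^{p+1}$ sends the $n$-th roots of unity onto the $(n/c)$-th roots of unity, with fibers of size $c$. If $n/c$ is odd, $-1$ is not attained. The fair labelings are then exactly those of period $a$, which proves (i).

If $n/c$ is even, then $(p+1)/c$ is odd, so the fiber of $-1$ consists of the $c$ solutions of $\zeta^c=-1$. Taking real parts, the fair labelings are the sums $\phi+\eta$ of real functions with $\phi(i+a)=\phi(i)$ and $\eta(i+c)=-\eta(i)$.

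Suppose that $p$ is odd. Then $\gcd(a,2c)=1$, so each pair of residues modulo $a$ and $2c$ occurs $n/(2ac)$ times. The values of $\eta$ on one period form an arbitrary multiset of size $2c$ that is symmetric about $0$. This proves (ii).

Suppose that $p$ is even. Then $a$ is even and $c$ is odd, and $\eta(i)=(-1)^iw(i)$ for an arbitrary $w$ of period $c$. Each pair of residues modulo $a$ and $c$ occurs $n/(ac)$ times. Separating the even and odd residues modulo $a$ proves (iii).
\end{proof}

Case (i) is tested by checking that $n/a$ divides every multiplicity. In case (ii), suppose that $S=\frac n{2ac}\cdot S'$, and let $f$ be the generating function of $S'-\min S'$. Differences within $X$ and within $Y$ are integers. The condition therefore reads
\begin{equation}\label{eq:factor}
f=gh\quad\text{for some }g,h\in\NN[x]\text{ with }g(1)=a\text{ and }h\text{ palindromic.}
\end{equation}

\section{Hardness Results}\label{sec:hardness}

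We treat even $p$ first, then odd $p$, and finally unions of rings.

\begin{theorem}\label{the:even}
\rfair\ is \textsf{NP}-complete when $n$ and $p$ are even and all rankings are at most $n^{15}$. Under ETH, these instances cannot be solved in time $2^{\OO(n^{1-\varepsilon})}$ for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
Membership in \textsf{NP} is clear. Fix an integer $b\ge1$; constants in this proof may depend on $b$. Take a formula with $K$ variables and clauses in total, in the bounded-occurrence form of Section~\ref{sec:prelims}.

\smallskip\noindent{\bf Step 1 [A coloring problem on words]:} Name the variables and clauses by distinct strings of $b$ digits from $[\lceil K^{1/b}\rceil]$. We build a graph whose vertices are words of length $2b+1$. Variable $i$ is the word $(i,*^b,0)$, with color list $\{\mathsf T,\mathsf F\}$. Clause $j$ is the word $(*^b,j,0)$, with list $[2]$ or $[3]$ according to its size.

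Suppose that the $r$-th occurrence of variable $i$ is the $\gamma$-th literal of clause $j$, and put $\tau=(r,\gamma)$. Add the path
\[
(i,*^b,0),\ (i,*^b,\tau),\ \ldots,\ (i,j,\tau),\ \ldots,\ (*^b,j,\tau),\ (*^b,j,0),
\]
which writes the digits of $j$ one at a time and then erases those of $i$. Its $2b+1$ inner words get the list $\{\beta,\gamma\}$, where $\beta$ is the truth value that falsifies the literal. An inner word contains $\tau$ and all of $i$ or all of $j$, so the paths are internally disjoint. The number of inner words is odd, so a coloring of the two ends extends properly to the path unless the ends have colors $\beta$ and $\gamma$. Thus the graph has a proper list coloring if and only if the formula is satisfiable. Adjacent words differ in exactly one position.

\smallskip\noindent{\bf Step 2 [A Laurent polynomial]:} Take an indeterminate for each pair of a position and a letter, one for each color, and a spare one, $t_0$. Let $d=2b+2$. Add further spares so that the number $c$ of indeterminates is odd and exceeds $d+2$. Then $c=\OO(K^{1/b})$. Put $w=\sum_it_i$ and $\bar w=\sum_it_i^{-1}$.

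For a vertex $\sigma$, let $m_\sigma$ be the product of the indeterminates of its letters. Call $m_\sigma t_\gamma$ \emph{active} if $\gamma$ is in the list of $\sigma$. For an edge $\sigma\sigma'$ and a color $\gamma$ in both lists, call $\operatorname{lcm}(m_\sigma,m_{\sigma'})t_\gamma$ a \emph{conflict}. A conflict has degree $d+1$, determines its edge and color, and is divisible by exactly two active monomials. Let $V$, $A$ and $Z$ be the sums of all $m_\sigma$, all active monomials and all conflicts, respectively. Define $\Psi=Aw\bar w-Vw-Z\bar w$. For every $C$ we have
\begin{equation}\label{eq:psi}
\Psi=(C\bar w-V)\,w+\big((A-C)w-Z\big)\,\bar w .
\end{equation}
For $C=A/2$ both brackets are nonnegative, as every list has at least two colors. Hence $\Psi\ge0$.

We claim that a proper coloring exists if and only if $\Psi=Xw+Y\bar w$ for Laurent polynomials $X,Y\ge0$ with integer coefficients. Given a coloring, let $C$ be the sum of the chosen active monomials and apply~\eqref{eq:psi}.

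Conversely, suppose that such $X$ and $Y$ exist. Then $(X+V)w=(Aw-Z-Y)\bar w$. The element $w$ is prime in the ring of integer Laurent polynomials. It does not divide $\bar w$, as the point $(1,\ldots,1,1-c)$ shows. So $X=C\bar w-V$ and $Y=(A-C)w-Z$ for an integer Laurent polynomial $C$.

Every monomial of $\Psi$ has degree $d$, and its negative exponents sum to $0$ or $-1$. If $y$ occurs in $Y$, then $y/t_i$ occurs in $\Psi$ for all $i$. In particular, $y$ has at most $d+2<c$ positive exponents. Choosing an $i$ at which the exponent of $y$ is not positive shows that $y$ has no negative exponent. Therefore $Cw$, and hence $C$, is an ordinary homogeneous polynomial, and $C$ has degree $d$ or is zero.

Let $z$ be an ordinary monomial of degree $d$, and choose $t_i\nmid z$. The coefficient of $z/t_i$ in $X$ is $C_z$, so $C\ge0$. The coefficient of $zt_0$ in $Y$ is now at most $A_z-C_z$, so $C$ is a sum of distinct active monomials. The coefficient of $m_\sigma$ in $X$ shows that $C$ gives $\sigma$ at least one color. The coefficient of a conflict in $Y$ shows that $C$ omits one of its two active divisors. Choosing one of these colors at each vertex yields a proper coloring, and the claim follows.

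\smallskip\noindent{\bf Step 3 [Integers]:} Choose positive integers $\omega_0,\ldots,\omega_{c-1}$ such that $\sum_iv_i\omega_i\ne0$ for all nonzero integer vectors $v$ with $\sum_i|v_i|\le2d+6$. Choosing them greedily takes polynomial time and gives $\omega_i\le(2c+1)^{2d+6}=\OO(K^{14})$. Let $W=\{\omega_0,\ldots,\omega_{c-1}\}$, and let $S_0$ be the multiset whose generating function is obtained from $\Psi$ by setting $t_i=x^{\omega_i}$.

The exponent vectors in $\Psi$ have $\ell_1$-norm at most $d+2$, so the substitution is injective on the monomials of $\Psi$. Suppose that $k+W\subseteq S_0$, and let $z_i$ be the monomial of $\Psi$ sent to $x^{k+\omega_i}$. The monomials $z_i/t_i$ all have the same image, so they are equal by the choice of the $\omega_i$. The same holds for $k-W$ with $z_it_i$. Consequently, by the claim, the formula is satisfiable if and only if $S_0$ can be partitioned into translates of $W$ and $-W$.

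\smallskip\noindent{\bf Step 4 [The ring]:} Evaluating at $t_i=1$ shows that $|S_0|=cm$ for an integer $m=\OO(cK)$. Taking $C=A/2$ in~\eqref{eq:psi} also gives $m\ge(c-1)K$. As $c$ is odd, there is $j$ with $c\le j<2c$ such that $p=2(m+j)\equiv-1\pmod c$. Set $n=pc$. Then $n\ge2p+1$, $\gcd(n,p)=p$ and $\gcd(n,p+1)=c$. Let $\Gamma=(d+2)\max W$, so that $S_0\subseteq[-\Gamma,\Gamma]$, and define
\[
S=W\ \uplus\ (20\Gamma+S_0)\ \uplus\ \Big(25\Gamma+\big((-S_0)\uplus(j-1)\cdot W\uplus j\cdot(-W)\big)\Big).
\]

Assume that $S_0$ has a partition as in Step~3. Use its mirror image for $-S_0$. This partitions $S$ into $p/2$ translates of $W$ and $p/2$ translates of $-W$, so the ring is $S$-fair by Lemma~\ref{lem:structure}(iii).

Conversely, suppose that the ring is $S$-fair. Then $S$ is partitioned into $p$ tiles, each a translate of $W'$ or $-W'$ for one multiset $W'$ of size $c$. Since $p>c$, some tile avoids the first of the three parts of $S$. All tiles thus have diameter at most $7\Gamma$, and none meets both the first part and another part. Hence the first part is a single tile, and $W'$ is a translate of $W$ or $-W$. Its diameter is at most $\Gamma$, so no tile meets both remaining parts. We obtain the required partition of $S_0$.

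Finally, $K\le n=\OO(K^{1+2/b})$, and the rankings are $\OO(K^{14})$, hence at most $n^{15}$. The reduction runs in polynomial time. For the bound under ETH, choose $b$ with $(1+2/b)(1-\varepsilon)<1$.
\end{proof}

For odd $p$ we need a way to make coefficients positive at a small cost. Write $\Phi=\Phi_6=1-x+x^2$. If $\gcd(k,6)=1$, then
\begin{equation}\label{eq:phi}
\Phi(x^k)=\prod_{m\mid k}\Phi_{6m}(x).
\end{equation}
For a function without zeros or poles in the open unit disc and with value $1$ at $0$, we let $\arg$ be the continuous branch of its argument that vanishes at $0$. The two linear factors $1-e^{\pm i\pi/3}x$ of $\Phi$ have positive real part in the disc, so $|\arg\Phi(x^k)|<\pi$ there.

\begin{lemma}\label{lem:positive}
Let $s,\Lambda\ge1$ be integers with $\gcd(\Lambda,6)=1$. Let $\nu=8s$, let $M\ge80\nu^4\Lambda^2$ be an integer, and put
\[
q(t)=\binom{t+\nu}{\nu},\qquad Q(x)=\sum_{t=0}^Mq(t)\,q(M-t)\,x^t .
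\]
Suppose that $U\in\ZZ[x]$ divides $\Phi(x^\Lambda)^{2s}$, that $U(0)=1$, and that $|\arg U|\le2\pi s$ in the open unit disc. Then $\|U\|_1\le(\nu\Lambda)^\nu$, and $(QU)_t\ge1$ for $0\le t\le M+\deg U$.
\end{lemma}

\begin{proof}
Let $d=\deg U\le\nu\Lambda/2$. By~\eqref{eq:phi}, $U$ is palindromic and $U(1)=1$. Fact~\ref{fact:fejer} applies to $V=U^{1/(4s)}$. Its first statement gives $\|U\|_1\le(2d+1)^{4s}\le(\nu\Lambda)^\nu$. Its second statement gives $U/(1-x)^\nu=(V/(1-x)^2)^{4s}\ge0$. Hence the coefficients of $A=U/(1-x)^{\nu+1}$ are positive and nondecreasing.

The polynomial $QU$ is palindromic with integer coefficients. It therefore suffices to show that $(QU)_t>0$ for $t\le(M+d)/2$.

\smallskip\noindent{\bf Case 1 [$t\le M/(5\nu^2)$]:} Newton's forward difference formula gives
\[
q(M-k)=\sum_{i=0}^\nu(-1)^i\binom ki\binom{M+\nu-i}{\nu-i}.
\]
Moreover, $\binom ki q(k)=\binom{\nu+i}i\binom{k+\nu}{\nu+i}$. Consequently,
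\[
QU\equiv\sum_{i=0}^\nu(-1)^i\binom{M+\nu-i}{\nu-i}\binom{\nu+i}{i}\Big(\frac x{1-x}\Big)^iA\pmod{x^{M+1}} .
\]
The first binomial coefficient is at most $q(M)(\nu/M)^i$, and the second is at most $(2\nu)^i$. By monotonicity, the coefficient of $x^t$ in $(x/(1-x))^iA$ lies between $0$ and $\binom tiA_t$. Therefore
\[
(QU)_t\ge q(M)A_t\Big(1-\sum_{i\ge1}(2\nu^2t/M)^i\Big)\ge q(M)A_t/3>0 .
\]

\noindent{\bf Case 2 [$M/(5\nu^2)<t\le(M+d)/2$]:} Here $d\le t\le M$. Let $J(k)=q(k)q(M-k)$, viewed as a polynomial in $k$, and write $U(e^{-z})=\sum_i\mu_iz^i$, where $\mu_0=1$. By Taylor's formula,
\[
(QU)_t=\sum_{j=0}^dU_jJ(t-j)=\sum_{i\ge0}\mu_iJ^{(i)}(t).
\]
The $2\nu$ roots of $J$ are $-1,\ldots,-\nu$ and $M+1,\ldots,M+\nu$. All are at distance at least $M/(5\nu^2)$ from $t$, so $|J^{(i)}(t)|\le J(t)(10\nu^3/M)^i$.

Every root $\zeta$ of $U$ is a $6\Lambda$-th root of unity other than $1$, so $|\zeta-1|\ge1/(2\Lambda)$. For $|z|\le\rho=1/(2\nu\Lambda^2)$ we obtain
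\[
|U(e^{-z})|=\prod_\zeta\frac{|e^{-z}-\zeta|}{|1-\zeta|}\le(1+4\Lambda\rho)^d\le e .
\]
Cauchy's estimate gives $|\mu_i|\le e\rho^{-i}$. As $10\nu^3/(M\rho)\le1/4$, we conclude that $(QU)_t\ge J(t)(1-e/3)>0$.
\end{proof}

\begin{theorem}\label{the:odd}
Under ETH, \rfair\ cannot be solved in time $2^{\OO(\log^2n/(\log\log n)^4)}$, even when $p$ is odd, $n=2p(p+1)$, and all rankings are at most $2^{(\log\log n)^2}$.
\end{theorem}

\begin{proof}
Let $\psi$ be a 3-CNF formula. After adding unused variables, assume that it has $K/2$ variables and at most $K/2$ clauses.

\smallskip\noindent{\bf Step 1 [Linear inequalities]:} Replace the $i$-th variable by the exclusive or $y_{2i-1}\oplus y_{2i}$. Every clause becomes at most eight clauses with at most six literals each. Call the new formula $\psi'$. Set $y_0=y_{K+1}=0$, and encode an assignment $y$ by the differences $v_i=y_i-y_{i-1}$ for $i\in[K+1]$. Then
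\begin{equation}\label{eq:partial}
y_i=\sum_{j\le i}v_j,\qquad -y_i=\sum_{j>i}v_j .
\end{equation}
Let $\mathcal I$ be the following system of inequalities in $v$. It contains $\sum_iv_i\le0$, and $y_i\le1$ and $-y_i\le0$ for $i\in[K]$. For each clause of $\psi'$, with positive variables indexed by $C^+$ and negated variables indexed by $C^-$, it also contains
\[
\sum_{i\in C^+}(-y_i)+\sum_{i\in C^-}y_i\le|C^-|-1 .
\]
Here $y_i$ and $-y_i$ stand for the respective sums in~\eqref{eq:partial}. Thus $\mathcal I$ consists of $\OO(K)$ inequalities $\sum_ia_{ji}v_i\le b_j$ with integers $0\le a_{ji}\le6$ and $|b_j|\le5$. Let $\mathcal I'$ consist of the single inequality $\sum_iv_i\le0$. Call $v\in\ZZ^{K+1}$ \emph{feasible} if $v$ satisfies $\mathcal I$ and $-v$ satisfies $\mathcal I'$. The feasible vectors are exactly the encodings of the satisfying assignments of $\psi'$. In particular, their entries lie in $\{-1,0,1\}$.

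\smallskip\noindent{\bf Step 2 [Cyclotomic factors]:} Let $\Lambda_0$ be the product of the first $\lceil2\log K\rceil$ primes greater than $3$. It has at least $K^2$ divisors, and $\log\Lambda_0=\OO(\log K\log\log K)$. So there is a power of two $T$ such that $[T,2T)$ contains distinct proper divisors $k_1,\ldots,k_{K+1}$ of $\Lambda_0$. Note that $2T\le\Lambda_0$. Let $\ell$ be the least prime greater than $\Lambda_0+|\mathcal I|$, and put
\[
\Lambda=\ell\Lambda_0,\qquad\Theta=2T\ell,\qquad\xi=x^\ell,\qquad s=\Big\lceil1+2\sqrt{K\ln(52\Lambda)}\Big\rceil,
\]
\[
F=\Phi(x^\Lambda)^s,\qquad R_v=\prod_{i=1}^{K+1}\Phi(\xi^{k_i})^{v_i}.
\]
As power series, $F\equiv1$ and $R_v\equiv1-\sum_iv_i\xi^{k_i}$ modulo $x^\Theta=\xi^{2T}$. Call $v$ \emph{tame} if every $\Phi_{6m}$ has multiplicity between $-s$ and $s$ in $R_v$, and $|\arg R_v|\le\pi s$ in the open unit disc. If $v$ is tame, then both $FR_v$ and $F/R_v$ satisfy the assumptions on $U$ in Lemma~\ref{lem:positive}.

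We claim that every satisfying assignment of $\psi$ yields at least $2^{K/2-1}$ tame feasible vectors. The multiplicity of $\Phi_{6m}$ in $R_v$ is $\sum_{i:\,m\mid\ell k_i}v_i$, which vanishes unless $m\mid\Lambda$. The function $\arg R_v=\sum_iv_i\arg\Phi(\xi^{k_i})$ is bounded and harmonic. Its boundary values are affine in the angle on each of the $6\Lambda$ arcs between consecutive $6\Lambda$-th roots of unity. It is thus enough to bound the $12\Lambda$ one-sided limits at the ends of these arcs. Altogether, tameness follows from at most $13\Lambda$ conditions of the form $|\sum_iv_iw_i|\le s$, with fixed weights $w_i\in[-1,1]$.

Choose $y$ uniformly among the $2^{K/2}$ vectors that represent the given assignment. The pairs $(y_{2i-1},y_{2i})$ are independent, and each $y_i$ is uniform. The sum
\[
\sum_{i=1}^{K+1}v_iw_i=\sum_{i=1}^Ky_i(w_i-w_{i+1})
\]
has mean $(w_1-w_{K+1})/2\in[-1,1]$. It consists of $K/2$ independent terms, each with range at most $4$. By Hoeffding's inequality, it exceeds $s$ in absolute value with probability at most $2\exp(-(s-1)^2/(4K))\le1/(26\Lambda)$. A union bound proves the claim.

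\smallskip\noindent{\bf Step 3 [Testing the inequalities]:} Let $\tau=2T-1$ and define
\[
P=1+2\sum_i\xi^{k_i}+2\sum_{j=1}^{|\mathcal I|}x^{\Lambda_0+j}\Big(\sum_ia_{ji}\xi^{\tau-k_i}+6(K+1)\sum_{t=T}^{\tau-1}\xi^t+b_j\xi^\tau\Big).
\]
Define $P'$ from $\mathcal I'$ in the same way. Both have degree less than $\Theta$. Both are congruent to $1$ modulo $2$ and modulo $x^{\Lambda_0+1}$.

Multiply $P$ by $1-\sum_iv_i\xi^{k_i}$ and reduce modulo $x^\Theta$. The residues $0,\Lambda_0+1,\ldots,\Lambda_0+|\mathcal I|$ of the exponents modulo $\ell$ are distinct, so we can inspect them separately. In residue $0$ we get $1+\sum_i(2-v_i)\xi^{k_i}$. In the $j$-th bracket, the coefficients below $\xi^T$ do not change. Those of $\xi^T,\ldots,\xi^{\tau-1}$ change by at most $6(K+1)\max_i|v_i|$, and that of $\xi^\tau$ becomes $b_j-\sum_ia_{ji}v_i$. Hence, for every integer vector $v$,
\begin{equation}\label{eq:test}
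\parbox{0.85\textwidth}{$v$ is feasible if and only if $P\cdot(1-\sum_iv_i\xi^{k_i})$ and $P'\cdot(1+\sum_iv_i\xi^{k_i})$ have no negative coefficient of degree less than $\Theta$ in $x$.}
\end{equation}

\noindent{\bf Step 4 [The instance]:} Let $\nu=8s$. Let $E$ be the least power of two with $M=E-2\Theta\ge80\nu^4\Lambda^2$, and take $Q$ from Lemma~\ref{lem:positive}. Put $B=3\|P\|_1+3\|P'\|_1+2Q(1)$. Let $p$ be the least integer with $p\equiv1\pmod4$ and $p\ge2(\nu\Lambda)^\nu B^2$. Define
\begin{align*}
g_0&=P(x)+2x^EP(1/x)+2\lambda x^\Theta Q(x)+2\kappa x^{E/2},\\
h_0&=P'(x)+x^EP'(1/x)+2\lambda'x^\Theta Q(x)+2\kappa'x^{E/2}.
\end{align*}
The integers $\lambda,\lambda'$ and $0\le\kappa,\kappa'<Q(1)$ are determined by requiring $g_0(1)=p$ and $h_0(1)=p+1$. This is possible by division with remainder, as $p$ and $P(1)$ are odd. The choice of $p$ gives $\lambda,\lambda'\ge(\nu\Lambda)^\nu B$. The polynomial $h_0$ is palindromic.

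Both polynomials are irreducible in $\ZZ[x]$ by Eisenstein's criterion at $2$. Indeed, $x^Eg_0(1/x)$ is monic, congruent to $x^E$ modulo $2$, and has constant term $2$. Also, $h_0\equiv1+x^E\equiv(1+x)^E\pmod2$. So $h_0(x+1)$ is monic, congruent to $x^E$ modulo $2$, and has constant term $p+1\equiv2\pmod4$.

Let $f=2g_0h_0F^2$ and $n=f(1)=2p(p+1)$. If $f$ has a negative coefficient, we declare $\psi$ unsatisfiable. Otherwise we output $p$ and the multiset $S$ with generating function $xf$. This ring has $a=p$ and $c=p+1$, and it falls under Lemma~\ref{lem:structure}(ii) with $n=2ac$. It remains to show that $\psi$ is satisfiable if and only if~\eqref{eq:factor} holds. This also justifies the rejection above.

\smallskip\noindent{\bf Correctness:} Suppose that $\psi$ is satisfiable, and take a tame feasible $v$. Let $U=FR_v$, $g=g_0U$ and $h=2h_0F/R_v$. Then $f=gh$, $g(1)=p$, and $h$ is a palindromic polynomial.

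We check that $g\ge0$. Modulo $x^\Theta$, the polynomial $g$ equals $PR_v$ and its reversal equals $2PR_v$. By~\eqref{eq:test}, the lowest $\Theta$ and the highest $\Theta$ coefficients of $g$ are nonnegative. The remaining degrees range from $\Theta$ to $\Theta+M+\deg U$. At each of them, the term $2\lambda x^\Theta QU$ contributes at least $2\lambda$ by Lemma~\ref{lem:positive}. The other terms contribute at most $B\|U\|_1\le\lambda$ in absolute value. Thus $g\ge0$. The same argument with $P'$ and $F/R_v$ gives $h\ge0$.

Conversely, let $f=gh$ with $g,h\in\NN[x]$ and $g(1)=p$. The irreducible factors of $f$ are $2$, $g_0$, $h_0$ and the $\Phi_{6m}$ with $m\mid\Lambda$. Their values at $1$ are $2$, $p$, $p+1$ and $1$. Since $p>1$ is odd, $g$ is divisible by $g_0$ and by neither $2$ nor $h_0$. By M\"obius inversion in~\eqref{eq:phi}, there are integers $\epsilon_k$ with
\[
g=g_0FR,\qquad h=2h_0F/R,\qquad R=\prod_{k\mid\Lambda}\Phi(x^k)^{\epsilon_k}.
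\]
So $PR$ and $P'/R$ have no negative coefficient below degree $\Theta$.

If $R\ne1$, the lowest nonconstant terms of $R$ and $1/R$ have the same degree and opposite signs. As $P\equiv P'\equiv1\pmod{x^{\Lambda_0+1}}$, this degree exceeds $\Lambda_0$. Hence $\epsilon_k=0$ for all $k\le\Lambda_0$. The other divisors of $\Lambda$ are multiples of $\ell$, so $R$ is a series in $\xi$.

Now consider the exponents divisible by $\ell$. Both series $(1+2\sum_i\xi^{k_i})R^{\pm1}$ are nonnegative below $\xi^{2T}$. The same sign argument gives $R\equiv1\pmod{\xi^T}$. It follows that $R$ and $1/R$ have opposite coefficients at $\xi^t$ for $T\le t<2T$. These coefficients must vanish unless $t$ is one of the $k_i$. So $R^{\pm1}\equiv1\mp\sum_iv_i\xi^{k_i}\pmod{x^\Theta}$ for an integer vector $v$. By~\eqref{eq:test}, $v$ is feasible, and $\psi$ is satisfiable.

\smallskip\noindent{\bf Size:} We have $\log\Lambda=\OO(\log K\log\log K)$, $E=\Lambda^{\OO(1)}$ and $Q(1)\le(M+1)^{2\nu+1}$. Therefore
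\[
\sqrt K\le\log n=\OO(s\log\Lambda)=\OO\big(\sqrt K(\log K\log\log K)^{3/2}\big).
\]
The largest ranking is $1+\deg f=\Lambda^{\OO(1)}\le2^{(\log\log n)^2}$. The instance is constructed in time $(n\Lambda)^{\OO(1)}=2^{o(K)}$, and $\log^2n/(\log\log n)^4=o(K)$. An algorithm as in the statement would thus contradict ETH.
\end{proof}

Our last reduction answers the second question in the concluding section of~\cite{GZ}.

\begin{theorem}\label{the:w1}
\fair\ is \textsf{W[1]}-hard parameterized by the number $\alpha$ of distinct rankings on disjoint unions of rings with $p=2$. These graphs are $4$-regular and have treewidth at most $4$, so \fair\ is \textsf{W[1]}-hard parameterized by $\tw+\Delta+\alpha$.
\end{theorem}

\begin{proof}
\textsc{Bin Packing} with unary sizes is \textsf{W[1]}-hard parameterized by the number $q$ of bins~\cite{JKMS}. After adding items of size $1$, assume that the $t$ items must fill $q$ bins of capacity $B$ exactly. Add $(q-1)t$ items of size $0$. Then replace every size $m$ by $m'=3qt(m+1)+1$, and the capacity by $B'=3qt(B+t)+t$. The new sizes sum to $qB'$. Reducing modulo $3qt$ shows that a full bin has exactly $t$ items, so the new instance is equivalent to the old one.

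Let $G$ have one component $\Ring(2m',2)$ per item, and let $S=B'\cdot[2q]$. Since $3\nmid m'$, each component has $a=2$ and $c=1$. By the proof of Lemma~\ref{lem:structure}, its fair labelings are exactly those that alternate between two values $r$ and $r'$. The neighborhood sum is then $2(r+r')$. Averaging over $G$ shows that the common sum must be $2(2q+1)$. Each component therefore chooses some $j\in[q]$ and uses $m'$ copies of both $j$ and $2q+1-j$. Thus $G$ is $S$-fair if and only if a packing exists, and $\alpha=2q$. Deleting two consecutive vertices from a component leaves the square of a path, which has treewidth at most $2$. Hence $\tw(G)\le4$.
\end{proof}

\section{A Quasi-Polynomial Algorithm}\label{sec:algorithm}

We now turn to the upper bound for odd $p$. By~\eqref{eq:factor}, it is enough to list the factorizations of a polynomial in $\NN[x]$. In the next two lemmas, $f\in\NN[x]$ satisfies $f(0)>0$, $\deg f\le D$ and $f(1)=N\ge2$, where $D\ge2$. Let $L=\lceil\ln N\rceil$ and define
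\[
\omega(\theta)=\ln N-\ln|f(e^{i\theta})|,\qquad\langle y,y'\rangle=\frac1{2\pi}\int_0^{2\pi}yy'\omega\,d\theta,\qquad\chi_t(\theta)=\cos(t\theta).
\]
We have $\omega\ge0$ because $f\ge0$. The mean of $\omega$ is $\ln N-I_0(f)\le L$. Hence $\|y\|^2=\langle y,y\rangle\le L$ whenever $|y|\le1$. A \emph{sketch} is a function $\frac1{8L}\sum_j\pm\chi_{t_j}$ with at most $64L^2$ terms, where $t_j\in[D]$. There are at most $(2D+1)^{64L^2}$ sketches.

\begin{lemma}\label{lem:sketch}
If $f=gh$ with $g,h\in\NN[x]$, then some sketch $y$ satisfies $|I_t(g)+\langle y,\chi_t\rangle|\le1/8$ for all $t\in[D]$.
\end{lemma}

\begin{proof}
Let $v(\theta)=\ln g(1)-\ln|g(e^{i\theta})|$. Since $g\ge0$, we have $v\ge0$. Since $h\ge0$, we also have $\omega-v\ge0$. So $v=w\omega$ almost everywhere for a function $0\le w\le1$, and $\langle w,\chi_t\rangle=-I_t(g)$ for $t\ge1$.

Start with $y=0$. While there are $t\in[D]$ and a sign $\sigma$ with $\sigma\langle w-y,\chi_t\rangle>1/8$, add $\sigma\chi_t/(8L)$ to $y$. Each step decreases $\|w-y\|^2$ by at least
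\[
\frac2{8L}\cdot\frac18-\frac L{(8L)^2}=\frac1{64L}.
\]
The initial value is at most $L$, so the process stops after at most $64L^2$ steps.
\end{proof}

\begin{lemma}\label{lem:list}
All pairs $g,h\in\NN[x]$ with $f=gh$ can be listed in time $2^{\OO(L^2\log D+L\log^3D)}$.
\end{lemma}

\begin{proof}
{\bf Algorithm:} Factor $f$ into irreducible elements of $\ZZ[x]$ with positive constant terms. We use Fact~\ref{fact:factor}, and trial division for the content. A factor is cyclotomic exactly when it divides $x^m-1$ for some $m\le2D^2$. For every product $u$ of a sub-multiset of the non-cyclotomic factors, and for every sketch $y$, do the following.
\begin{enumerate}[(1)]
\item For $t\in[D]$, compute a rational $\gamma_t$ within $1/8$ of $-2\langle y,\chi_t\rangle-2I_t(u)$.
\item For $t=1,\ldots,D$, let $\rho_t$ be the coefficient of $x^t$ in $\ln(1+C_1x+\cdots+C_{t-1}x^{t-1})$, and let $C_t$ be an integer nearest to $\gamma_t-\rho_t$. Abandon this choice of $u$ and $y$ if $|C_t|>2^D$.
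\item Put $g=u\cdot(1+\sum_{t\in[D]}C_tx^t)$. Output $(g,f/g)$ if both belong to $\NN[x]$.
\end{enumerate}

\noindent{\bf Correctness:} Let $U$ be a real polynomial with roots $z$, counted with multiplicity, and put $z_*=z/\max(1,|z|^2)$. Expanding the logarithm of each linear factor gives
\begin{equation}\label{eq:roots}
I_t(U)=-\frac1{2t}\sum_z\operatorname{Re}(z_*^t)\qquad(t\ge1).
\end{equation}

Consider a factorization $f=gh$ in $\NN[x]$. Write $g=uC$, where $u$ is one of the products above and $C$ is a product of cyclotomic polynomials. As $g(1)>0$, the factor $\Phi_1$ does not occur, so $C(0)=1$. The roots of $C$ lie on the unit circle. Hence $|C_t|\le2^D$, and~\eqref{eq:roots} yields
\[
\ln C(x)=\sum_z\ln(1-x/z)=\sum_{t\ge1}2I_t(C)\,x^t .
\]
Take the iteration with this $u$ and the sketch from Lemma~\ref{lem:sketch}. Since $I_t(C)=I_t(g)-I_t(u)$, we have $|\gamma_t-2I_t(C)|\le3/8$. If $C_1,\ldots,C_{t-1}$ have been recovered correctly, then $2I_t(C)=C_t+\rho_t$, so rounding recovers $C_t$ as well. By induction, this iteration outputs $(g,h)$. Every output is valid by step~(3).

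\smallskip\noindent{\bf Running time:} We have $I_0(f)\le L$. By Fact~\ref{fact:dob}, $f$ has $\OO(L\log^3D)$ non-cyclotomic factors, counted with multiplicity. The number of iterations is therefore $2^{\OO(L\log^3D)}(2D+1)^{64L^2}$.

Each iteration takes time polynomial in $D$ and $L$. To see this for step~(1), use $2\chi_t\chi_{t'}=\chi_{t+t'}+\chi_{|t-t'|}$ to express $\langle y,\chi_t\rangle$ through $\ln N$ and $I_0(f),\ldots,I_{2D}(f)$. Formula~\eqref{eq:roots} gives $I_t$ for $t\ge1$. By Jensen's formula, $I_0(f)$ is the natural logarithm of the leading coefficient plus $\sum_z\ln\max(1,|z|)$. All these expressions are Lipschitz in each root with an absolute constant, so Fact~\ref{fact:factor} provides enough precision. In step~(2), the numbers $t\rho_t$ are integers of polynomial length, computed by Newton's identities.
\end{proof}

\begin{theorem}\label{the:algorithm}
For odd $p$ and rankings at most $D$, where $D\ge2$, \rfair\ can be solved deterministically in time $2^{\OO(\log^2n\log D+\log n\log^3D)}$. A fair schedule is found within the same time if one exists.
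\end{theorem}

\begin{proof}
Case (i) of Lemma~\ref{lem:structure} is immediate. In case (ii), reject unless $n/(2ac)$ divides every multiplicity in $S$. Otherwise form the polynomial $f$ of~\eqref{eq:factor}, for which $2\le f(1)\le n$. List its factorizations by Lemma~\ref{lem:list} and test each against~\eqref{eq:factor}. The proof of Lemma~\ref{lem:structure} turns a suitable factorization into a schedule.
\end{proof}

\begin{corollary}
Under ETH, \rfair\ with odd $p$ and rankings given in unary is neither in \textsf{P} nor \textsf{NP}-hard.
\end{corollary}

\begin{proof}
Theorem~\ref{the:odd} excludes polynomial time. By Theorem~\ref{the:algorithm}, \textsf{NP}-hardness would give a quasi-polynomial algorithm for \textsc{3-SAT}.
\end{proof}

The same exponent governs the number of solutions, without any complexity assumption. A \emph{decomposition} of $S$ is a pair of integer multisets $(X,Y)$ with $S=X+Y$ and $\min X=0$.

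\begin{corollary}
A multiset of $n$ positive integers, none larger than $2^{(\log\log n)^2}$, has at most $2^{\OO(\log^2n\,(\log\log n)^2)}$ decompositions. For infinitely many $n=2p(p+1)$ with $p$ odd, some such multiset has at least $2^{\log^2n/(\log\log n)^4}$ decompositions that yield fair schedules of $\Ring(n,p)$.
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:list}. For the lower bound, apply the construction of Theorem~\ref{the:odd} to a formula without clauses. By Step~2 it has at least $2^{K/2-1}$ tame feasible vectors $v$. They give distinct factors $g_0FR_v$, and $\log^2n/(\log\log n)^4=o(K)$.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

For polynomially bounded rankings, scheduling a fair competition on a ring is \textsf{NP}-complete when the number of opponents is divisible by four, and solvable in quasi-polynomial time otherwise. Under ETH, the first case needs time $2^{n^{1-o(1)}}$. The second has complexity $2^{(\log n)^{2+o(1)}}$ when the rankings are at most $2^{(\log\log n)^2}$. We close with three questions about odd $p$.
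\begin{enumerate}[(1)]
\item Is there a quasi-polynomial algorithm for arbitrary rankings written in binary?
\item What is the right exponent for all polynomially bounded rankings? Our bounds leave the range from $\log^{2-o(1)}n$ to $\log^4n$. Lehmer's conjecture would replace the bound in Fact~\ref{fact:dob} by a constant and lower the upper end to $\log^3n$.
\item Does the problem become polynomial when the rankings are pairwise distinct? The instances of Theorem~\ref{the:odd} contain many ties.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BC} J.~Bausch and T.~Cubitt, \emph{The complexity of divisibility}, arXiv:1411.7380, 2014.

\bibitem{BKW} M.~Braverman, Y.~K. Ko, and O.~Weinstein, \emph{Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis}, in Proc. SODA, 2015.

\bibitem{Cic} S.~Cichacz, \emph{Distance magic $(r,t)$-hypercycles}, Util. Math., 101 (2016).

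\bibitem{DFM} A.~Dennunzio, E.~Formenti, and L.~Margara, \emph{Hard to detect factors of univariate integer polynomials}, arXiv:2210.07030, 2022.

\bibitem{Dob} E.~Dobrowolski, \emph{On a question of Lehmer and the number of irreducible factors of a polynomial}, Acta Arith., 34 (1979), pp.~391--401.

\bibitem{GZ} S.~Gupta and M.~Zehavi, \emph{Multivariate analysis of scheduling fair competitions}, in Proc. AAMAS, 2021. arXiv:2102.03857.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001), pp.~512--530.

\bibitem{JKMS} K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter, \emph{Bin packing with fixed number of bins revisited}, J. Comput. System Sci., 79 (2013), pp.~39--49.

\bibitem{KR} K.~H. Kim and F.~W. Roush, \emph{Factorization of polynomials in one variable over the tropical semiring}, arXiv:math/0501167, 2005.

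\bibitem{LW} P.~Lemke and M.~Werman, \emph{On the complexity of inverting the autocorrelation function of a finite integer sequence, and the problem of locating $n$ points on a line, given the $\binom n2$ unlabelled distances between them}, IMA Preprint 453, 1988.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz, \emph{Factoring polynomials with rational coefficients}, Math. Ann., 261 (1982), pp.~515--534.

\bibitem{Mar} L.~Margara, \emph{A heuristic technique for decomposing multisets of non-negative integers according to the Minkowski sum}, arXiv:2208.00458, 2022.

\bibitem{MS} \v{S}.~Miklavi\v{c} and P.~\v{S}parl, \emph{Classification of tetravalent distance magic circulant graphs}, Discrete Math., 344 (2021).

\bibitem{MRS} M.~Miller, C.~Rodger, and R.~Simanjuntak, \emph{Distance magic labelings of graphs}, Australas. J. Combin., 28 (2003), pp.~305--315.

\bibitem{Nov} A.~B.~J. Novikoff, \emph{On convergence proofs on perceptrons}, in Proc. Symposium on the Mathematical Theory of Automata, 1962.

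\bibitem{OS} A.~O'Neal and P.~J. Slater, \emph{Uniqueness of vertex magic constants}, SIAM J. Discrete Math., 27 (2013).

\bibitem{Pan} V.~Y. Pan, \emph{Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding}, J. Symbolic Comput., 33 (2002), pp.~701--733.

\bibitem{SSL} S.~S. Skiena, W.~D. Smith, and P.~Lemke, \emph{Reconstructing sets from interpoint distances}, in Proc. SoCG, 1990.

\bibitem{Tov} C.~A. Tovey, \emph{A simplified NP-complete satisfiability problem}, Discrete Appl. Math., 8 (1984), pp.~85--89.

\bibitem{WS} S.~Wessel and F.~Spieksma, \emph{Finding fair draws for incomplete round robin tournaments}, arXiv:2607.17901, 2026.

\end{thebibliography}

\end{document}
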